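# Short Proofs of Passivity and Stability for Clustered DC Microgrids with Non-Monotone Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malan, Ferguson, Cucuzzella, Scherpen and Hohmann showed that an equilibrium of a DC microgrid with non-monotone loads is asymptotically stable under their controllers if every cluster of buses satisfies a linear matrix inequality (LMI). They also gave two gain conditions under which a powered bus has the output strictly equilibrium-independent passivity (OS-EIP) property. This note gives short, self-contained proofs of both results. The bus theorem follows from one change of variable and one completed square, which also make the storage function explicit. The stability theorem follows from one Lyapunov function and three substitutions in the circuit equations, with no case distinction between bus types. The setting is the original one: an averaged model without saturation, static Lipschitz loads which become monotone when a linear term is added, and an existing equilibrium. In this model the stability is global.

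## I. Introduction

A load that draws constant power takes less current as its voltage rises, and can therefore destabilise a DC network. Compensating for this is harder at a bus that has no lasting supply of energy. Malan et al. [1] address the problem by giving powered buses a *voltage setting* controller, giving the others a *voltage following* controller, and grouping the buses into passive clusters. Their paper contains three theorems: the passivity of a voltage setting bus [1, Thm. 5], an LMI test for the passivity of a cluster [1, Thm. 9], and the main result, the asymptotic stability of the microgrid [1, Thm. 11]. We prove all three under their original hypotheses.

*Literature Review:* Tucci et al. [2] study buck converters with integral state feedback, using Lyapunov functions in which the capacitor energy is a separate term, together with LaSalle's principle. Nahata et al. [3] obtain passivity and explicit gain conditions for this controller class, with dynamic lines and restricted constant impedance, current and power (ZIP) loads. Non-monotone loads are treated by voltage-derivative feedback in [4] and by integral action in [5]. More recently, Sun et al. [6] use port admittances to obtain small-signal passivity indices for cascaded converter controllers.

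The closest work is [1] itself. Its bus theorem is proved in an appendix by analysing the minors of a $3\times3$ matrix, then the roots of a quadratic inequality with a case distinction, and finally the minors of the storage matrix. Its stability theorem combines a detectability analysis of the clusters with a cited passivity result for the lines and a cited interconnection theorem. Our numbering and comparisons refer to the arXiv version of [1]. We have not compared the proofs with the journal version or the related dissertation [7].

*Main Contributions:* The model, the controllers and the storage functions are those of [1]. The contributions are:

1. A proof of the bus theorem by a single sum-of-squares identity, with a formula for the storage parameter whose existence is shown in [1].
2. A direct proof of the stability theorem which needs no detectability analysis and no interconnection theorem. Its only external ingredient is the Lyapunov–LaSalle theorem.

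The tools are classical. The variable used in the first proof comes from a partial fraction expansion, as in Foster's circuit synthesis. The same combination of states is implicit in [2, Prop. 3 of the arXiv version], where it determines when the dissipation vanishes. The second proof uses the invariance method of [2], [3] and extends the single-bus observability argument of [1, Prop. 6] to the whole network.

*Paper Organisation:* Section II derives the closed-loop equations. Section III treats the voltage setting bus, and Section IV treats the clusters and the microgrid. Section V concludes.

*Notation and Preliminaries:* We write $\hat x$ for an equilibrium value, $\tilde x=x-\hat x$ for the error, and $|\cdot|$ for the Euclidean norm.

**Definition 1.** A system with input $u$ and output $y$ is *OS-EIP with index* $\rho>0$ if, for every equilibrium, there is a $C^1$ storage function $H\ge0$ which vanishes there and satisfies $\dot H\le\tilde u^T\tilde y-\rho|\tilde y|^2$.

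The bus and cluster systems below are linear. Their error equations are thus the same at every equilibrium, and one function of the error state suffices.

**Lemma 1** (Lyapunov–LaSalle [8, Thms. 4.1 and 4.4]). *Let $f$ be locally Lipschitz with $f(0)=0$, and let $V$ be a positive definite quadratic form with $\dot V\le0$ along all solutions of $\dot x=f(x)$. Suppose that $x\equiv0$ is the only solution which is defined and bounded on all of $\mathbb R$ and along which $\dot V\equiv0$. Then the origin is globally asymptotically stable.*

This is the invariance principle applied to the compact sublevel sets of $V$.

## II. Modelling and Problem Description

### A. Microgrid Model

Each bus belongs either to the set $\mathcal S$ of voltage setting buses or to the set $\mathcal F$ of voltage following buses. Let $E$ be the incidence matrix of all lines, with entry $1$ at the sink and $-1$ at the source of a line. The filter currents $i_n$, bus voltages $v=(v_n)$ and line currents $i_{\rm t}$ obey

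$$
\begin{aligned}
L_n\dot i_n&=-R_ni_n-v_n+v_{{\rm V},n},\\
C_{{\rm eq},n}\dot v_n&=i_n+(Ei_{\rm t})_n-i_{{\rm L},n}(v_n),\\
L_{\rm t}\dot i_{\rm t}&=-R_{\rm t}i_{\rm t}-E^Tv .
\end{aligned}\tag{1}
$$

Here $v_{{\rm V},n}$ is the control input, $L_n,R_n,C_{{\rm eq},n}>0$, and $L_{\rm t},R_{\rm t}$ are positive diagonal matrices. Each load $i_{{\rm L},n}:\mathbb R\to\mathbb R$ is Lipschitz, and $Y_n\in\mathbb R$ is such that

$$
i^{\rm P}_{{\rm L},n}(s):=i_{{\rm L},n}(s)+Y_ns
$$

is nondecreasing. This includes the ZIP loads of [1], which are resistive below a critical voltage. A load given only for $s\ge0$ is extended by keeping $i^{\rm P}_{{\rm L},n}$ constant for $s<0$.

We now drop the bus index where possible. The controllers of [1] are

$$
\begin{aligned}
\mathcal S:\quad&\dot\xi=\omega_v(v-v^\star),& v_{\rm V}&=-\psi_v(v-v^\star)-\psi_i i-\xi-\delta L\dot v,\\
\mathcal F:\quad&\dot\xi=\tau(\alpha v-\xi),& v_{\rm V}&=-(\alpha-1)v-\beta i+\xi-\delta L\dot v,
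\end{aligned}\tag{2}
$$

where $v^\star$ is a setpoint and all gains are positive and may differ between buses. The term $\dot v$ is implemented as the current of the filter capacitor divided by its capacitance.

### B. Error Dynamics

As in [1], the clusters, loads and lines are shifted to an operating point whose existence is assumed.

**Assumption 1.** The closed loop (1), (2) has an equilibrium.

Following [1], set $i_\alpha:=i+\delta v$. The term $\delta L\dot v$ in $L\dot i_\alpha=L\dot i+\delta L\dot v$ cancels the last term of either controller. Substituting $i=i_\alpha-\delta v$ and subtracting the equilibrium gives

$$
L\dot{\tilde\xi}=\bar\omega_v\tilde v,\qquad
L\dot{\tilde i}_\alpha=-\tilde\xi-\bar\psi_i\tilde i_\alpha-\bar\psi_v\tilde v
\qquad\text{on }\mathcal S,\tag{3}
$$

$$
\dot{\tilde\xi}=\tau(\alpha\tilde v-\tilde\xi),\qquad
L\dot{\tilde i}_\alpha=\tilde\xi-\bar\beta\,\tilde i_\alpha-\bar\alpha\tilde v
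\qquad\text{on }\mathcal F,\tag{4}
$$

where

$$
\bar\omega_v=L\omega_v,\quad\bar\psi_i=\psi_i+R,\quad\bar\psi_v=\psi_v+1-\delta\bar\psi_i,\quad\bar\beta=\beta+R,\quad\bar\alpha=\alpha-\delta\bar\beta .
$$

The capacitor and line equations become

$$
C_{{\rm eq},n}\dot{\tilde v}_n=\tilde i_{\alpha,n}+(Y_n-\delta_n)\tilde v_n+(E\tilde i_{\rm t})_n-\varphi_n(\tilde v_n),\tag{5}
$$

$$
L_{\rm t}\dot{\tilde i}_{\rm t}=-R_{\rm t}\tilde i_{\rm t}-E^T\tilde v,\tag{6}
$$

with $\varphi_n(s):=i^{\rm P}_{{\rm L},n}(\hat v_n+s)-i^{\rm P}_{{\rm L},n}(\hat v_n)$. Note that $\varphi_n(0)=0$ and, by monotonicity, $s\varphi_n(s)\ge0$.

## III. Bus Controllers

A *voltage setting bus* is the system (3), (5) with state $\tilde x_{\rm s}=(\tilde\xi,\tilde i_\alpha,\tilde v)^T$ and output $\tilde v$, in which the last two terms of (5) are replaced by a free input $\tilde u_{\rm s}$. The following theorem is [1, Thm. 5], with $p_2$ made explicit.

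**Theorem 1.** *Let $\rho>0$ satisfy*

$$
\delta>Y+\rho,\qquad\bar\psi_i^2(\delta-Y-\rho)>\bar\omega_v-\bar\psi_v\bar\psi_i .\tag{7}
$$

*Then*

$$
p_2:=\frac1{2\bar\psi_i^2(\delta-Y-\rho)-\bar\omega_v+\bar\psi_v\bar\psi_i}
$$

*is positive. With $p_1:=p_2/\bar\psi_i+1/(\bar\psi_i\bar\omega_v)$ and $p_3:=\bar\psi_ip_2$, the function*

$$
H_{\rm s}=\tfrac L2\big(p_1\tilde\xi^2+2p_2\tilde\xi\,\tilde i_\alpha+p_3\tilde i_\alpha^2\big)+\tfrac12C_{\rm eq}\tilde v^2
$$

*is positive definite, and the voltage setting bus is OS-EIP with index $\rho$ and storage function $H_{\rm s}$.*

*Proof.* Write $a=\bar\psi_i>0$, $g=\delta-Y-\rho$ and $\kappa=\bar\omega_v-a\bar\psi_v$. Then (7) reads $g>0$ and $a^2g>\kappa$, so $1/p_2=2a^2g-\kappa>0$. In terms of

$$
z:=\tilde\xi+a\tilde i_\alpha,
$$

the bus equations are

$$
L\dot{\tilde\xi}=\bar\omega_v\tilde v,\qquad
L\dot z=-az+\kappa\tilde v,\qquad
C_{\rm eq}\dot{\tilde v}=\frac{z-\tilde\xi}{a}-(g+\rho)\tilde v+\tilde u_{\rm s},\tag{8}
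$$

and the storage function is

$$
H_{\rm s}=\frac{L}{2a\bar\omega_v}\,\tilde\xi^2+\frac{Lp_2}{2a}\,z^2+\frac{C_{\rm eq}}2\,\tilde v^2 ,
$$

which is positive definite. Differentiate along (8). The two terms in $\tilde\xi\tilde v$ cancel, and $1+p_2\kappa=2a^2gp_2$ gives

$$
\begin{aligned}
\dot H_{\rm s}-\tilde u_{\rm s}\tilde v+\rho\tilde v^2
&=-p_2z^2+\frac{1+p_2\kappa}{a}\,z\tilde v-g\tilde v^2\\
&=-p_2\Big[(z-ag\tilde v)^2+g\,(a^2g-\kappa)\,\tilde v^2\Big]\le0 .\qquad\blacksquare
\end{aligned}
$$

The two conditions in (7) are thus the positivity of the two factors $g$ and $a^2g-\kappa$ in the last term. No distinction according to the sign of $\kappa$ is needed.

**Remark 1.** The variable $z$ separates the two poles of the bus admittance, which by (8) is

$$
C_{\rm eq}s+\delta-Y+\frac{\bar\omega_v}{aLs}-\frac{\kappa}{a(Ls+a)} .
$$

This also shows that no other storage function can improve (7), except in the cases of equality. For $\Omega>0$, system (8) has a periodic solution with $\tilde v=\cos\Omega t$ and a suitable input. Averaging the dissipation inequality over one period gives $g\ge\kappa/(a^2+L^2\Omega^2)$. Letting $\Omega\to\infty$ and $\Omega\to0$ yields $g\ge0$ and $a^2g\ge\kappa$.

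## IV. Interconnected Passive Clusters

### A. Cluster OS-EIP

Partition the buses into clusters $m\in\mathcal M$. Each cluster is assigned a set of lines joining its own buses, and the remaining lines form the set $\mathcal T$. Let $\tilde x_m$ collect the bus states and line currents of cluster $m$. Its equations among (3)–(6) take the form

$$
Q_m\dot{\tilde x}_m=A_m\tilde x_m+B_m\tilde u_m,\qquad\tilde y_m=B_m^T\tilde x_m .\tag{9}
$$

Here $Q_m\succ0$ is the diagonal matrix of the coefficients on the left-hand sides, and $B_m^T$ selects the bus voltages. The input contains the terms of (5) that come from the lines in $\mathcal T$ and from the $\varphi_n$. Stacking over all clusters gives

$$
\tilde y=\tilde v,\qquad\tilde u=E_{\mathcal T}\tilde i_{\mathcal T}-\varphi(\tilde v),\tag{10}
$$

where the subscript $\mathcal T$ denotes the restriction to those lines.

The next statement is [1, Thm. 9]. Its proof is the standard computation also used there, which we include for completeness.

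**Theorem 2.** *Suppose there are $P_m=P_m^T\succ0$ and $\rho_m>0$ with*

$$
Q_mP_mA_m+A_m^TP_mQ_m+\rho_mB_mB_m^T\preceq0,\qquad Q_mP_mB_m=B_m .\tag{11}
$$

*Then the cluster (9) is OS-EIP with index $\rho_m/2$ and the positive definite storage function $H_m=\frac12\tilde x_m^TQ_mP_mQ_m\tilde x_m$.*

*Proof.* By (9) and (11),

$$
\dot H_m=\tilde x_m^TQ_mP_m(A_m\tilde x_m+B_m\tilde u_m)\le-\tfrac{\rho_m}2|\tilde y_m|^2+\tilde y_m^T\tilde u_m .\qquad\blacksquare
$$

### B. Clustered Microgrid Stability

We can now prove [1, Thm. 11]. The statement also covers the single-bus clusters which [1] admits in a remark.

**Theorem 3.** *Let Assumption 1 hold. Suppose that every cluster either satisfies (11), or consists of one voltage setting bus satisfying (7) for some $\rho>0$. Then the origin of (3)–(6), that is, the equilibrium of the microgrid, is globally asymptotically stable.*

*Proof.* Let $H_m$ be the storage functions from Theorem 2 or Theorem 1, and let $r>0$ be the smallest of their indices. The quadratic form

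$$
V=\sum_{m\in\mathcal M}H_m+\tfrac12\tilde i_{\mathcal T}^TL_{\mathcal T}\tilde i_{\mathcal T}
$$

is positive definite. By (6) and (10), the power exchanged with the lines in $\mathcal T$ cancels in its derivative, so

$$
\dot V\le-r|\tilde v|^2-\tilde v^T\varphi(\tilde v)-\tilde i_{\mathcal T}^TR_{\mathcal T}\tilde i_{\mathcal T}\le-r|\tilde v|^2 .
$$

Take a solution which is bounded on $\mathbb R$ and has $\dot V\equiv0$. Then $\tilde v\equiv0$, and the other states vanish in turn:

1. By (6), the current in each line $l$ is a multiple of $e^{-tR_{{\rm t},l}/L_{{\rm t},l}}$. It is bounded as $t\to-\infty$, so $\tilde i_{\rm t}\equiv0$.
2. The capacitor equation (5) now gives $\tilde i_\alpha\equiv0$ at every bus.
3. The inductor equation, which is the second equation of (3) or (4), now gives $\tilde\xi\equiv0$ at every bus.

Lemma 1 completes the proof. $\blacksquare$

The three steps use only the line, capacitor and inductor equations. The equations for $\dot{\tilde\xi}$ play no part in them, which is why both bus types can be treated together.

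**Remark 2.** Step 2 also supplies a point missing from the detectability proof of [1, Prop. 10]. There, $\tilde\xi=0$ at a voltage setting bus is inferred from $\dot{\tilde\xi}=0$, and the listed zero-output equations omit (5). Those equations still admit the solutions $\tilde\xi\equiv c$, $\tilde i_\alpha\equiv-c/\bar\psi_i$ for any constant $c$. It is the capacitor equation that forces $c=0$.

## V. Conclusion

We have proved the three theorems of [1] from the circuit equations, under their original hypotheses. The variable $z=\tilde\xi+\bar\psi_i\tilde i_\alpha$ diagonalises the storage function of a voltage setting bus and reduces its passivity to one completed square. Given an equilibrium and the cluster conditions, stability of the averaged microgrid model follows because zero voltage error on a bounded complete solution forces the line currents, filter currents and controller states to their equilibrium values in turn. The singular perturbation results of [1, Sec. V] are not addressed here.
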